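# Observational Learning with a Budget: The Exact Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents act in sequence, each using a binary private signal and the earlier actions. A planner divides a budget between the two signal qualities in order to make a correct information cascade as likely as possible. Wu, Poojary and Berry showed that one of two simple strategies is optimal when all but one of the jumps of this probability are neglected. We solve the problem with every jump included. Each optimum spends the whole budget, and its cascade constant is $1$, $3/2$, the largest affordable constant $a^*$, or a continued-fraction convergent of $a^*$ lying exponentially close below it. For inputs with $\ell$ bits, this leaves $O(\log^*\ell)$ explicit candidates. The better of the two earlier strategies has at most twice the optimal probability of a wrong cascade, and the factor two is sharp.

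## I. Introduction

Buyers arrive one at a time and choose whether to purchase an item of unknown quality. Each has a noisy private signal and sees what the earlier buyers did. In the Bayesian models of [1]–[3], the public record eventually outweighs any single signal. An *information cascade* then begins: all later buyers take the same action, which may be the wrong one.

Wu, Poojary and Berry [4] asked how a planner should spend a limited budget on the accuracy of the signal in the good and in the bad state. They found that the probability of a correct cascade jumps whenever a certain ratio of log-likelihoods, the *cascade constant* $a$, is rational. To optimize, they kept the jump at $a=1$ and discarded the others, since given signal qualities are unlikely to land on a large jump. For this simplified objective, their Theorem 1 says that it is optimal either to spend everything on the better quality or to equalize the two.

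A planner, however, can land on a jump deliberately, and we show that this changes the answer. Every rational constant is optimal on an open set of instances, and spending everything on the better quality is optimal only for a nowhere dense set of budgets. Our main result, Theorem 1, solves the exact problem by reducing it to a very short list read off from one continued fraction. Theorem 2 measures the two strategies of [4] against the exact optimum.

Among related work, [5] observed in simulations that more accurate asymmetric signals can make a wrong cascade more likely. In contrast, [6] proves that a Blackwell improvement of a binary signal helps every agent in generic binary decision problems. That result does not decide our problem, because two different allocations of the whole budget are not Blackwell ordered, and the planner seeks out nongeneric parameters. Discontinuous cascade probabilities also arise with noisy observations [7] and fake agents [8]. The designer in [9] is self-interested and has no budget, while [10] shows that unbounded signals rule out wrong herds. We know of no earlier solution of the exact problem posed in [4].

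Our approach starts from the cascade formulas of [4]. We rewrite them as a continuous function multiplied, at rational $a$, by an explicit factor. The main step shows that the continuous part overtakes the jump at $r/q$ before $r/q$ ceases to be a convergent of $a$, with exactly two exceptions, $1$ and $3/2$. All proofs are in the Appendix.

## II. Preliminaries

### A. Model

We use the model of [4]. The value $V\in\{G,B\}$ is uniformly distributed. Agent $n=1,2,\dots$ sees all earlier actions and a signal in $\{H,L\}$, and then buys ($Y$) or declines ($N$). Buying pays $1$ if $V=G$ and $-1$ if $V=B$, and declining pays $0$. An indifferent agent follows its signal. Given $V$, the signals are i.i.d., with *qualities*
$$x=\mathbb P(H\mid G),\qquad y=\mathbb P(L\mid B).$$
Throughout, $u=1-x$, $v=1-y$ and $\delta=x+y-1=x-v=y-u$. The planner's qualities will exceed $1/2$, but the analysis allows all $x,y\in(0,1)$ with $\delta>0$.

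### B. Decisions and cascades

The cascade constant is
$$a=a(x,y)=\alpha/\beta,\qquad \alpha=\ln(x/v),\quad \beta=\ln(y/u). \tag{1}$$
Equivalently, $xu^a=vy^a$. Suppose that the agents so far have followed their signals, with $n_Y$ purchases and $n_N$ refusals. The public log-odds of $B$ are then $\beta h$, where $h=n_N-an_Y$. The next signal changes $h$ by $-a$ or $+1$, so the next agent follows it exactly when $-1\le h\le a$. A permanent $Y$ cascade starts when $h<-1$, and a permanent $N$ cascade when $h>a$. One of these happens almost surely.

The probability of a correct cascade is therefore
$$\mathbb P_{\rm cc}=\frac{1+D}2,\qquad D=\mathbb P(Y_{\rm cas}\mid G)-\mathbb P(Y_{\rm cas}\mid B). \tag{2}$$
Exchanging $x$ and $y$ preserves $D$ and replaces $a$ by $1/a$.

### C. Budget allocation problem

Given initial qualities $1/2<p_1\le p_2<1$ and a budget $0<b<1-p_2$, the planner solves
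$$\max\ \mathbb P_{\rm cc}(x,y)\quad\text{s.t.}\quad x\ge p_1,\quad y\ge p_2,\quad x+y\le p_1+p_2+b. \tag{3}$$
We call $(p_1,p_2+b)$ the *one-sided* strategy and $x=y=(p_1+p_2+b)/2$ the *equalizing* strategy. The latter is feasible exactly when $b\ge p_2-p_1$. The restriction $b<1-p_2$ is that of [4, Thm. 1]; we treat larger budgets in Section V.

A *budget line* is obtained by fixing $\delta$ and setting
$$x=\tfrac{1+\delta}2-c,\qquad y=\tfrac{1+\delta}2+c,\qquad 0\le c<\tfrac{1-\delta}2. \tag{4}$$
We write $e=y-x=2c$. A prime always denotes the derivative in $c$.

**Lemma 1.** *We have $u/x<a<y/v$, and $a$ is strictly decreasing in $x$ and strictly increasing in $y$. Along a budget line, $a$ increases from $1$ to $\infty$, and*
$$e\le\frac{a-1}{a+1},\qquad a'\le\frac{a\,(u^{a-1}+y^{a-1})}{2xu^a}. \tag{5}$$

## III. Markovian Analysis of Cascade Probability

### A. The continuous part

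Define
$$F(x,y)=1-\sum_{i,k\ge1}\min\{u^ix^k,\ y^iv^k\}. \tag{6}$$
The series converges locally uniformly, so $F$ is continuous. It is also symmetric in $x$ and $y$. For $i\ge0$, let
$$T_i=\max_{k\ge1}\,(u^ix^k-y^iv^k)\ \ge 0 .$$
The next result recasts Propositions 1 and 2 of [4].

**Proposition 1.** *Let $a\ge1$. The maximum in $T_i$ is attained at $k_i=\lfloor (i+1)/a\rfloor+1$, and $F=\sum_{i\ge0}T_i$. If $a$ is irrational, then $D=F$. If $a=r/q$ in lowest terms, then*
$$F=\frac M{1-w},\qquad D=\frac M{1-2w},\qquad\text{where } M=\sum_{i<r}T_i,\quad w=x^qu^r=v^qy^r. \tag{7}$$

Fractions are in lowest terms from now on. Note that $T_0=\delta$, and that $w\le 2^{-(q+r)}$ when $x\ge1/2$.

### B. The jumps

**Lemma 2.** *If $a=r/q>1$, then*
$$0<D-F\le w\le\frac{1-F}{rq}. \tag{8}$$
*If points $P_j$ converge to $P$ and $a(P_j)\ne a(P)$ for all $j$, then $D(P_j)\to F(P)$. The function $D$ is upper semicontinuous.*

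Thus every jump favors the planner.

## IV. One-parameter Signal Quality Improvement

We study two kinds of moves before solving (3).

### A. Fixed cascade constant

By Lemma 1, the two qualities rise and fall together on a level curve of $a$.

**Proposition 2.** *Along a level curve of $a$, the function $D$ increases strictly with the qualities.*

### B. Fixed total quality

Fix a budget line. For $\sigma\ge1$, let $F[\sigma]$ and $D[\sigma]$ be the values at its unique point with $a=\sigma$. We need the following form of [4, Prop. 6], which also covers $x\le1/2$.

**Proposition 3.** *Along a budget line, $T_i$ is strictly increasing in $c$ for each $i\ge1$. Hence so is $F$.*

The first three integer constants can be compared directly.

**Lemma 3.** *On every budget line:*

1. $D[\sigma]<D[1]<D[3]$ *for all* $1<\sigma\le2$;
2. $F[2]\le\frac{36}{23}\delta$ *and* $F[3]\le2\delta$;
3. *if $x>1/2$ at the point with $a=3$, then* $D[2]<F[3]$.

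We now ask how far $a$ must advance before $F$ makes up for a jump. For $\rho=r/q\ge1$, choose the integers with $r_0q-rq_0=1$ and $0\le q_0<q$, and put $\rho^+=(r+r_0)/(q+q_0)$. For example, $n^+=n+1$ and $(4/3)^+=7/5$. Then
$$\frac1{q(2q-1)}\le\rho^+-\rho=\frac1{q(q+q_0)}\le\frac1{q^2}. \tag{9}$$
Write $\rho=[a_0;a_1,\dots,a_j]$ with $j$ even. For real $t>1$, the numbers $[a_0;a_1,\dots,a_j,t]=(tr+r_0)/(tq+q_0)$ fill the interval $(\rho,\rho^+)$; see [11]. So $\rho$ is a convergent of every number in that interval.

**Proposition 4.** *Let $\rho=r/q>1$ with $\rho\ne3/2$. Let $\sigma>\rho$, and suppose that $x>1/2$ at the point of the budget line with $a=\sigma$. If $D[\rho]\ge F[\sigma]$, then*
$$\sigma<\rho^+\qquad\text{and}\qquad \sigma-\rho\le4^{2-q}.$$

Neither bound depends on the budget line.

## V. Double-side Signal Quality Improvement

Take the budget line with $\delta=p_1+p_2+b-1$. By Lemma 1, the feasible cascade constants range from $a_*=a(p_1+b,p_2)$ to $a^*=a(p_1,p_2+b)$. Define
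$$\mathcal C=\Big\{1,\ \tfrac32,\ a^*\Big\}\cup\Big\{\tfrac rq\text{ a convergent of }a^*:\ 0<a^*-\tfrac rq\le4^{2-q}\Big\}. \tag{10}$$

**Theorem 1.** *Problem (3) has an optimal solution, and every optimal solution spends the whole budget. Every feasible allocation that is at least as good as the one-sided strategy satisfies $\max\{a,1/a\}\in\mathcal C$. In particular, the optimal probability of a correct cascade is*
$$\max\Big\{\tfrac12\big(1+D[\rho]\big):\ \rho\in\mathcal C,\ \rho\ge a_*\Big\}.$$

The allocation for a candidate $\rho$ is the unique solution of $xu^\rho=vy^\rho$ on the budget line, and Proposition 1 gives its value.

The set $\mathcal C$ also contains the optimal values of $\max\{a,1/a\}$ for any smaller feasible set that includes the one-sided strategy. This covers improving $p_2$ alone, and unequal prices $\kappa(x-p_1)+(y-p_2)\le b$ with $\kappa\ge1$.

Budgets $b\ge1-p_2$ admit no optimum with $x,y<1$. Indeed, taking $k=1$ in $T_0,\dots,T_{n-1}$ gives $F\ge y^n-u^n$ for every $n$. So $\mathbb P_{\rm cc}(p_1,y)\to1$ as $y\to1$, while $\mathbb P_{\rm cc}<1$ always.

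The list $\mathcal C$ is very short. Below, $\log^*$ is the iterated logarithm and the implied constants are absolute.

**Proposition 5.** *If $p_1,p_2,b$ are rational with a common denominator at most $2^\ell$, then the convergents in $\mathcal C$ have denominators $O(\ell^3)$, and $|\mathcal C|=O(\log^*\ell)$. For real inputs and $0<\epsilon<1/2$, an allocation within $\epsilon$ of optimal is found among $O(\log^*(1/\epsilon))$ members of $\mathcal C$.*

On the other hand, no rational constant can be excluded in advance, and $3/2$ is a true exception.

**Proposition 6.** *Every rational $\rho\ge1$ is the only optimal cascade constant on a nonempty open set of instances $(p_1,p_2,b)$ with $a^*>\rho$. There are instances in which $3/2$ is the only optimal constant but is not a convergent of $a^*$.*

We finish with the two strategies of [4].

**Theorem 2.**

1. *Suppose the equalizing strategy is feasible. It is the unique optimum if $a^*\le2$, and it is not optimal if $a^*\ge3$. Neither threshold can be improved.*
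2. *For all $p_1,p_2$, the set of budgets at which the one-sided strategy is optimal is nowhere dense, but has positive Lebesgue measure.*
3. *The better feasible one of the two strategies has a wrong-cascade probability at most twice the optimal one. No smaller constant has this property.*

Hence, among budgets with $a^*>3$, both strategies fail on an open dense set. For example, let $p_1=0.53$, $p_2=2/3$ and $b=0.27$, so that $a^*\approx3.08$. Both strategies are feasible. The one-sided strategy gives $\mathbb P_{\rm cc}\approx0.880$ and the equalizing strategy gives $0.883$. The allocation $(8/15,14/15)$, which has $a=3$, gives $0.899$.

## VI. Appendix

### A. Proof of Lemma 1

We have $\alpha=\int_v^x dt/t$ and $\beta=\int_v^x dt/(1-t)$. The ratio of the integrands lies between $u/x$ and $y/v$, so $u/x<a<y/v$. Hence
$$\partial_xa=\frac{1/x-a/u}\beta<0,\qquad \partial_ya=\frac{1/v-a/y}\beta>0 .$$
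On a budget line, $a=1$ at $c=0$, $a\to\infty$ as $v\to0$, and
$$\frac{a'}a=\frac\delta{\alpha xv}+\frac\delta{\beta uy}. \tag{11}$$
Also $\alpha=2\operatorname{artanh}\frac\delta{1-e}$ and $\beta=2\operatorname{artanh}\frac\delta{1+e}$. Since $\operatorname{artanh}(t)/t$ is increasing, $a\ge(1+e)/(1-e)$. This is the first bound in (5).

Since $\operatorname{artanh}t\ge t$, we have $\alpha\ge2\delta/(x+v)$ and $\beta\ge2\delta/(u+y)$. So
$$\frac{a'}a\le\frac12\Big(\frac1x+\frac1v+\frac1u+\frac1y\Big)=\frac12\Big(\frac1{xu}+\frac1{yv}\Big).$$
Substituting $vy^a=xu^a$ gives the second bound. ∎

For later use, the level curve with constant $a$ is parametrized by $z=u/y\in(0,1)$:
$$v=xz^a,\qquad x=\frac{1-z}{1-z^{a+1}}. \tag{12}$$
The second equation follows from $1-x=z(1-v)$. Both qualities tend to $1$ as $z\to0$.

### B. Proof of Proposition 1

Raising $k$ to $k+1$ changes $u^ix^k-y^iv^k$ by $y^{i+1}v^k-u^{i+1}x^k$. This is nonnegative exactly when $ka\le i+1$. So $k_i$ is a maximizer, and
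$$T_i=u^ix-y^iv+\sum_{k\ge1}\max\{y^{i+1}v^k-u^{i+1}x^k,\,0\}.$$
The sums $\sum_{i\ge0}u^ix$, $\sum_{i\ge0}y^iv$ and $\sum_{i,k\ge1}y^iv^k$ all equal $1$. Summing over $i$ therefore gives $\sum_iT_i=F$.

The rest follows the path count of [4]. Let $\psi(t)$ be the probability that the walk $h$ leaves $[-1,a]$ on the left when each step is $Y$ with probability $t$. Then $D=\psi(x)-\psi(v)$. When $h<a-1$, only $N$ avoids a cascade, and when $h>a-1$, only $Y$ does. Moreover, $h=a-1$ means $n_N+1=a(n_Y+1)$.

If $a$ is irrational, a single path avoids cascades forever. A $Y$ cascade starts when its $(i+1)$-th $N$ is replaced by $Y$, for some $i\ge0$. Just before that step, $-1\le i-an_Y<a-1$, so $n_Y=k_i-1$. Thus $\psi(t)=\sum_i(1-t)^it^{k_i}$, and $D=F$.

If $a=r/q$, the surviving path cannot visit $a-1$ before step $r+q-2$. At that step $h\equiv a-1\pmod{a+1}$ and $h\in[-1,a]$, so $h=a-1$. The continuation $YY$ then starts a $Y$ cascade with $r-1$ refusals and $k_{r-1}=q+1$ purchases. The continuation $NN$ starts an $N$ cascade, while $YN$ and $NY$ return the walk to $0$. Hence
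$$\psi(t)=\sum_{i<r}(1-t)^it^{k_i}+2(1-t)^rt^q\,\psi(t).$$
Since $(1-t)^rt^q=w$ for both $t=x$ and $t=v$, we get $D=M/(1-2w)$. Finally, $k_{i+r}=k_i+q$ gives $T_{i+r}=wT_i$, so $F=M/(1-w)$. ∎

### C. Proof of Lemma 2

Each term of (6) with $i\le r$ and $k\le q$ is at least $w$. So $1-F\ge rqw\ge2w$, and $D-F=Fw/(1-2w)\in(0,w]$. This proves (8).

For a sequence $P_j$ as in the statement, any fixed rational occurs only finitely often among the $a(P_j)$. By (8) and symmetry, $D(P_j)-F(P_j)\to0$. So $D(P_j)\to F(P)\le D(P)$. Since $D$ is continuous along each level curve by Proposition 1, it is upper semicontinuous. ∎

### D. Proof of Proposition 2

The function $\psi$ depends only on $a$, so it suffices to show that it is strictly increasing. For $t_1<t_2$, drive two walks by the same independent uniform variables, with walk $j$ taking $Y$ when the variable is below $t_j$. Walk 2 is never above walk 1. So if walk 1 first exits on the left, walk 2 does too. With positive probability, a long initial run of the variables lies in $(t_1,t_2)$, and then the walks exit on opposite sides. ∎

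### E. Proof of Proposition 3

The function $T_i$ is continuous and piecewise polynomial in $c$. On a piece with $k_i=k$,
$$T_i'=u^ix^k\Big(\frac iu-\frac kx\Big)+y^iv^k\Big(\frac kv-\frac iy\Big).$$
The last bracket is positive because $i/k<a<y/v$. Since $(k-1)a\le i+1$, we also have $y^{i+1}v^{k-1}\ge u^{i+1}x^{k-1}$. Therefore
$$T_i'\ge u^{i+1}x^{k-1}\Big(\frac{ix}{u^2}-\frac ku+\frac ky-\frac{iv}{y^2}\Big)
=u^{i+1}x^{k-1}\Big(\frac1u-\frac1y\Big)\Big[i\Big(\frac1u+\frac1y-1\Big)-k\Big].$$
By (5), $1/u+1/y>4/(1+e)\ge2+2/a$. The square bracket thus exceeds
$$i(1+2/a)-(i+1)/a-1=(i-1)(1+1/a)\ge0. \qquad ∎$$

In particular, $F'$ exists almost everywhere and is at least any partial sum of the $T_i'$. Since $F$ is increasing, lower bounds on $F'$ or $F'/F$ may be integrated.

### F. Proof of Lemma 3

At an integer $a=n$, the choice $k=1$ is optimal in $T_0,\dots,T_{n-1}$. Hence $M=y^n-u^n=w\delta/(xv)$, and
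$$\frac\delta{F[n]}=\frac\delta M-xv,\qquad \frac\delta{D[n]}=\frac\delta M-2xv .$$
For $n=1$ this gives $\delta/D[1]=m$, where $m=(1+\delta^2)/2$.

The condition $a=n$ reads $y^n-u^n=y^{n+1}-u^{n+1}$. In this proof, let $e$ and $f$ be the values of $y-x$ at $a=2$ and $a=3$. Substituting (4) gives:

| | $\delta^2$ | $\delta/M$ | $xv$ |
|---|---|---|---|
| $a=2$ | $(1+e)(1-3e)$ | $1/(1+e)$ | $e^2$ |
| $a=3$ | $(1+f)^2(1-2f)/(1+2f)$ | $(1+2f)/(1+f)^3$ | $f^3/(1+2f)$ |

Thus $e<1/3$ and $f<1/2$. It follows that $\delta/F[2]\ge\frac34-\frac19=\frac{23}{36}$ and $\delta/F[3]\ge\frac{16}{27}-\frac1{16}>\frac12$. This is part 2.

With $J=2(1+2f)(1+f)^3$, the table also gives
$$\frac\delta{D[2]}-m=\frac{e^2(1-e)}{2(1+e)},\qquad
\frac\delta{D[3]}-m=-\frac{f^2(1+f-f^2+3f^3+2f^4)}J,$$
$$\frac\delta{F[3]}-m=\frac{f^2(-1+f+7f^2+3f^3)}J .$$
So $D[2]<D[1]<D[3]$. For $1<\sigma<2$ we have $F[\sigma]<F[2]$. If $\sigma$ is rational, its $w$ is at most $xu^2$. The quantity $xu^2$ increases up to the point $a=2$, because $u/x<2$ gives $u<2/3$. So the factor $(1-w)/(1-2w)$ is larger at $2$ than at $\sigma$. Hence $D[\sigma]<D[2]$, which proves part 1.

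For part 3, equate the two expressions for $1-\delta^2$:
$$2e+3e^2=\frac{2f+3f^2+2f^3}{1+2f}=\frac{4f(1+f)}3+\frac{f(1-2f)(2+f)}{3(1+2f)}.$$
Therefore $e>2f/3$, and $\delta/D[2]-m>e^2/4>f^2/9$.

The hypothesis $x>1/2$ says $f<\delta$. This is equivalent to $4f^2(1+f)<1$, so $f<0.42$. The inequality $\delta/F[3]-m<f^2/9$ is equivalent to $11+f-45f^2-13f^3+4f^4>0$, which holds for such $f$. ∎

### G. Proof of Proposition 4

If $\sigma\ge\rho^+$, the hypotheses also hold with $\rho^+$ in place of $\sigma$. So we may assume $\sigma\le\rho^+$. We must exclude $\sigma=\rho^+$ and prove the exponential bound. Note that $x>1/2$ on the whole stretch $\rho\le a\le\sigma$. Steps 1–5 treat $q\ge2$, and Step 6 treats the integers.

**Step 1: a necessary inequality.** Let $w$ be evaluated at $a=\rho$. On the stretch, $u$ increases and stays below $1/2$, so $w\le x^qu^r$. By (5),
$$wa'\le\frac a2\,(xu)^{q-1}u^{r-q+1-a}\,(u^{a-1}+y^{a-1}). \tag{13}$$
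The integer $r-q+1=q(\rho-1)+1$ exceeds $\rho$, so by (9) it is at least $\rho^+$. Using $xu\le1/4$, $u\le1/2$ and $y\le1$, we obtain
$$wa'\le2^{-(q+r)}K(a),\qquad K(a)=a(2+2^a).$$
If $F'\ge\mu F$ on the stretch, it follows that
$$\ln\frac{F[\sigma]}{F[\rho]}\ge\mu w2^{q+r}\int_\rho^\sigma\frac{da}{K(a)}.$$
On the other hand, (7) gives
$$\ln\frac{D[\rho]}{F[\rho]}<\frac w{1-2w}\le\frac{w2^{q+r}}{2^{q+r}-2}.$$
So $D[\rho]\ge F[\sigma]$ forces
$$\mu\,(2^{q+r}-2)\int_\rho^\sigma\frac{da}{K(a)}<1. \tag{14}$$

**Step 2: admissible values of $\mu$.** By (9), the interval $(\rho,\rho^+)$ contains neither $3/2$ nor an integer. We bound $F$ by Lemma 3(2) and $e$ by (5).

- For $1<a<3/2$, we have $k_1=2$ and $T_1'=\delta(1-3e)$. So $F'/F\ge\frac{23}{36}(1-3e)>\frac14$.
- For $3/2<a<2$, we also have $k_2=2$ and $T_2'=\delta(1-3e^2-\delta^2)$. Here $e$ is below its value at $a=2$, so the table in Appendix F gives $\delta^2\le1-2e-3e^2$. Hence $T_1'+T_2'\ge\delta(1-e)$, and $F'/F\ge\frac{23}{36}(1-e)>0.42$.
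- For $2<a<3$, we have $k_1=1$ and $T_1'=2\delta\ge F$. So $\mu=1$ is admissible.
- For $a>3$, Lemma 1 and $a(1/2,5/6)<3$ give $y>5/6$, so $\delta>1/3$. Then $F'\ge(y^3-u^3)'=3\delta(1+e)>1$. Again $\mu=1$ is admissible.

**Step 3: the exponential bound.** If $\rho<2$, Step 2 gives $K/\mu\le29$ on the stretch. By (14),
$$\sigma-\rho\le\frac{29}{2\cdot4^q-2}\le4^{2-q}.$$
If $n-1<\rho<n$ with $n\ge3$, then $q+r\ge nq+1$, and (14) gives
$$\sigma-\rho\le K(n)2^{-nq}\le K(n)4^{2-n}4^{-q}\le7.5\cdot4^{-q}. \tag{15}$$

**Step 4: excluding $\sigma=\rho^+$ for $\rho\ne4/3$.** Inequality (14) fails at $\sigma=\rho^+$ whenever
$$E:=\mu(2^{q+r}-2)(\rho^+-\rho)\ge K(\rho^+).$$
The table checks this. The first two rows use $e\le1/8$ and $e\le3/11$. The other rows use (9) and the fact that $(2^{nq+1}-2)/(q(2q-1))$ increases in $q\ge2$ for each $n\ge2$. (In the fourth row, $q=4$ means $\rho=7/4$, so $q+r=11$.)

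| $\rho$ | $\mu$ | $E$ is at least | $K(\rho^+)$ is at most |
|---|---|---|---|
| $5/4$, with $\rho^+=9/7$ | $0.39$ | $0.39\cdot510/28>7$ | $5.8$ |
| $5/3$, with $\rho^+=7/4$ | $0.46$ | $0.46\cdot254/12>9.7$ | $9.4$ |
| in $(1,3/2)$, $q\ge5$ | $0.25$ | $0.25\cdot2046/45>11$ | $7.25$ |
| in $(3/2,2)$, $q\ge4$ | $0.42$ | $0.42\cdot2046/45>19$ | $12$ |
| in $(2,3)$, $q\ge3$ | $1$ | $1022/15>68$ | $30$ |
| in $(n-1,n)$, $n\ge4$ | $1$ | $(4^n-1)/3$ | $n(2+2^n)$ |

Only $5/2$ and $4/3$ remain. For $\rho=5/2$ we have $\rho^+=8/3$ and $\mu=1$. Jensen's inequality and the convexity of $K$ give
$$126\int_{5/2}^{8/3}\frac{da}{K(a)}\ge\frac{42}{K(5/2)+K(8/3)}>\frac{42}{19.2+22.3}>1,$$
contrary to (14).

**Step 5: $\rho=4/3$.** Suppose $\sigma=7/5$. Inside the stretch, $(k_0,\dots,k_4)=(1,2,3,3,4)$, $e\le1/6$ and $e<\delta$. Put $d=\delta^2$ and $R=T_0+\dots+T_3$. With $t=(1-s)/2$,
$$64\sum_{i=0}^3(1-t)^it^{k_i}=43-42s-15s^2+12s^3+5s^4-2s^5-s^6 .$$
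The values $t=x$ and $t=v$ correspond to $s=e-\delta<0$ and $s=e+\delta>0$. Subtracting,
$$\frac{32R}\delta=42+30e-36e^2-20e^3+10e^4+6e^5-(12+20e-20e^2-20e^3)d+(2+6e)d^2 .$$
This is at most $42+30e-36e^2\le46$. At $a=4/3$ we have $M=R$ and $w\le1/128$, so
$$D[4/3]-F[4/3]=\frac{Mw}{(1-w)(1-2w)}\le\frac{46}{32}\cdot\frac{128}{127}\cdot\frac{64}{63}\,\delta w<1.472\,\delta w. \tag{16}$$

Next we bound the growth of $F$. By Bernoulli's inequality,
$$16T_4'=\big[s(1-s^2)^3\big]_{e-\delta}^{e+\delta}\ge\big[s-3s^3\big]_{e-\delta}^{e+\delta}=2\delta(1-9e^2-3d).$$
Adding $16R'=32\,\partial_eR$ and dropping positive terms,
$$\frac{16F'}\delta\ge32-72e-78e^2-(26-40e-60e^2)d+6d^2\ge17.8-17.7d+6d^2 .$$
The last step holds because the middle expression decreases in $e$ and $e\le1/6$.

Also $4xu=1-(\delta-e)^2\le1+e^2-d/2\le37/36-d/2$. Expanding,
$$17.8-17.7d+6d^2-16.5\,(37/36-d/2)^2\ge0.37-0.75d+1.875d^2>0 .$$
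Hence $F'\ge\frac{33}{32}\delta(4xu)^2$.

By the weighted AM–GM inequality and $u+y=1+e$,
$$u^{2-a}y^{a-1}\le(3-2a)u+(a-1)(1+e)\le\tfrac12+(a-1)e\le\tfrac{17}{30}.$$
So (13) gives $wa'\le\frac7{10}(xu)^2(\frac12+\frac{17}{30})=\frac7{150}(4xu)^2$. Integrating over an $a$-interval of length $1/15$,
$$F[7/5]-F[4/3]\ge\frac1{15}\cdot\frac{33}{32}\cdot\frac{150}7\,\delta w>1.473\,\delta w .$$
With (16), this gives $F[7/5]>D[4/3]$, a contradiction.

**Step 6: integers.** For $\rho=n$ the exponential bound is trivial, and we must show $D[n]<F[n+1]$ when $x>1/2$ at $a=n+1$. Lemma 3(3) covers $n=2$, so let $n\ge3$. Plain letters refer to the point $a=n$ and tildes to the point $a=n+1$. Let $t=v-\tilde v$ be the increase in $c$.

By (12), $\tilde x>1/2$ means $\tilde z+\dots+\tilde z^{n+1}<1$. Hence $z<\tilde z<0.54$. Also, by (12) and AM–GM,
$$\frac vu=\frac{z^{n-1}}{1+z+\dots+z^{n-1}}\le\frac{z^{(n-1)/2}}n\le\frac zn .$$
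The derivative $(\ln z)'=1/u-1/y$ decreases in $c$, so
$$n\ln\frac{\tilde z}z\le\frac{nt(1-z)}u\le\frac tv\,z(1-z)\le\frac t{4v}.$$
If $t\le0.4v$, then (12) gives $\tilde v/v\le\tilde z(\tilde z/z)^n\le0.54\exp(0.1)<0.6$. This contradicts $\tilde v=v-t$, so $t>0.4v$.

On the stretch, $T_0+\dots+T_{n-1}=y^n-u^n$, which is convex in $c$. Therefore
$$F[n+1]-F[n]\ge nt\,(y^{n-1}-u^{n-1})>1.2\,v\,(y^{n-1}-u^{n-1}).$$
For the jump, $1-y^{n+1}\ge(n+1)vy^n\ge3w$ gives $(1-w)(1-2w)\ge y^{n+1}$. Hence
$$D[n]-F[n]=\frac{(y^n-u^n)vy^n}{(1-w)(1-2w)}\le v\,(y^{n-1}-u^{n-1})\,\frac{1-z^n}{1-z^{n-1}}.$$
The last fraction is at most $1+z^2/(1+z)<1.2$. So $D[n]<F[n+1]$. ∎

### H. Proof of Theorem 1

The feasible triangle is compact and $D$ is upper semicontinuous, so an optimum exists. If an allocation leaves budget unspent, we can raise both qualities slightly along its level curve. By Proposition 2, it is not optimal.

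Now take a feasible $(x,y)$ with $D(x,y)\ge D[a^*]$. If $x>y$, then $(y,x)$ is feasible too, because $x>y\ge p_2\ge p_1$. So assume $x\le y$, and let $\rho=a(x,y)\in[1,a^*]$. The point of the budget line with constant $\rho$ lies on the same level curve and has at least the same total quality. Proposition 2 gives
$$D[\rho]\ge D(x,y)\ge D[a^*]\ge F[a^*].$$
Suppose $\rho\notin\{1,3/2,a^*\}$. Then $F[\rho]<F[a^*]\le D[\rho]$ by Proposition 3, so $\rho$ is rational. Since $p_1>1/2$, Proposition 4 applies with $\sigma=a^*$. It shows that $\rho$ is a convergent of $a^*$ within $4^{2-q}$ of it, so $\rho\in\mathcal C$.

Finally, the point of the budget line with constant $\rho\ge1$ is feasible exactly when $a_*\le\rho\le a^*$. The only member of $\mathcal C$ that can exceed $a^*$ is $3/2$. As with any unaffordable constant, it is omitted from $\mathcal C$, and from the maximum, when $a^*<3/2$. This gives the formula for the optimal value. ∎

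### I. Proof of Proposition 5

Let $r/q$ be in the second set in (10), and let $\tilde q$ be the denominator of the next convergent. The standard bound $|a^*-r/q|\ge1/(q(q+\tilde q))$ [11] gives $\tilde q\ge4^{q-2}/q-q$. This is at least $2^q$ for $q\ge8$. So only $O(\log^*Q)$ of these convergents have denominator at most $Q$.

For such a convergent with $q\ge2$, (8) gives $D[r/q]\le F[r/q]+4^{-q}\le D[a^*]+4^{-q}$. Discarding those with $4^{-q}<\epsilon$ proves the claim for real inputs.

For rational inputs we use the following case of the theorem of [12]. *There is an effective absolute constant $C$ with this property. If $\xi_1,\xi_2$ are ratios of positive integers at most $2^\ell$, if $1\le q\le r$ are integers, and if $\Lambda=q\ln\xi_1-r\ln\xi_2\ne0$, then $\ln|\Lambda|\ge-C\ell^2\ln(3r)$.*

Take $\xi_1=p_1/(1-p_2-b)$ and $\xi_2=(p_2+b)/(1-p_1)$. For $r/q$ as above,
$$0<\Lambda=q(a^*-r/q)\ln\xi_2\le q\ell\,4^{2-q}.$$
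By Lemma 1, $r<qa^*\le q2^\ell$. Hence $q=O(\ell^2(\ell+\ln q))$, and so $q=O(\ell^3)$. The first paragraph then bounds $|\mathcal C|$. ∎

### J. Proof of Proposition 6

Choose a point $P=(x_0,y_0)$ with $a(P)=\rho$ and $x_0>1/2$, using (12). Since $D(P)>F(P)$, Lemma 2 gives a neighborhood of $P$ in which every point with $a\ne\rho$ is worse than $P$. For small $\eta>0$, the instance
$$p_1=x_0-\eta,\qquad p_2=y_0-\eta,\qquad b=3\eta \tag{17}$$
has its feasible triangle inside this neighborhood, with $P$ in the interior. Both properties survive small perturbations of the instance. This proves the first claim.

For the second, take the budget line $\delta=1/4$. We use that each $T_i$, and each $x^qu^r$ with $r\ge q$, is nondecreasing in $c$ while $x>1/2$.

At $x=0.53$ we have $0.02916<x^2u^3<v^2y^3$, so $a<3/2$. Taking $k=1,2,2$ gives $T_0+T_1+T_2>0.34698$. Hence
$$D[3/2]>0.34698/0.94168>0.36846 .$$
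At $x=0.505$ we have $v^3y^5<x^3u^5<0.003828$ and $xu^2<vy^2$, so $5/3<a<2$. Then $(k_0,\dots,k_4)=(1,2,2,3,3)$ and $T_0+\dots+T_4<0.36558$. Hence
$$D[5/3]<0.36558/0.992344<0.36841 .$$

Let $p_2=0.7$ and $b=5/4-p_1-p_2$, with $p_1>0.505$ chosen so that $a^*$ is slightly above $5/3$. The constant $3/2$ is feasible and the constant $1$ is not. The convergents of $a^*$ begin $1,2,5/3$, so $3/2$ is not among them, and all other feasible candidates lie in $[5/3,a^*]$. By Lemma 2, they are all worse than $3/2$ when $a^*$ is close enough to $5/3$. Theorem 1 completes the proof. ∎

### K. Proof of Theorem 2

**Part 1.** When equalizing is feasible, so is every point of the budget line with $1\le a\le a^*$. Both assertions follow from Lemma 3(1), since optima spend the whole budget.

For sharpness, note that any point with $1/2<x<y$ is the one-sided strategy of the instance $p_1=p_2=x$, $b=y-x$.

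Fix any $a^*>2$ and let $z\to0$ in (12). At the one-sided strategy,
$$1-D\le1-y^3+u^3\le3v+u^3=o(u^2).$$
But $1-D[1]=(1-\delta)^2/(1+\delta^2)\ge u^2/2$. So equalizing is eventually not optimal.

Now take the line $\delta=7/15$, on which $a=3$ at $x=8/15$. Here $D[1]=105/137>0.766$ and $F[3]=36015/47881<0.753$. Every rational in $(2,3)$ has $w\le2^{-7}$, so $D[\sigma]\le\frac{127}{126}F[3]<D[1]$ for $2<\sigma<3$. With Lemma 3(1), equalizing is optimal on this line whenever $a^*<3$.

**Part 2.** The map $b\mapsto a^*$ is smooth with positive derivative, and $a^*\to\infty$ as $b\to1-p_2$. The budgets $b_0$ with rational $a^*$ are therefore dense. For such $b_0$, Lemma 2 gives
$$\lim_{b\downarrow b_0}D(p_1,p_2+b)=F(p_1,p_2+b_0)<D(p_1,p_2+b_0).$$
So the one-sided strategy fails on an open interval to the right of each $b_0$. This proves nowhere density.

For positive measure, let $a^*\in(n,n+1)$ with $n$ large, and suppose the one-sided strategy is not optimal. Let $\rho\in[1,a^*)$ be an optimal constant; it is rational by Theorem 1. By Lemma 3(1), $\rho\notin\{1,3/2\}$, because the constant $3$ would then be feasible and better. Proposition 4 gives $n\le\rho<a^*$.

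If $\rho$ is not an integer, (15) confines $a^*$ to a set of measure at most
$$K(n+1)\sum_{q\ge2}q\,2^{-(n+1)q}=O(n2^{-n}).$$

If $\rho=n$, let $v_n$ be the value of $v$ at $a=n$. On the stretch $n\le a\le a^*$ we have $x>1/2$ and $y>5/6$, so $z<0.6$ and $v\le0.6^n$. For large $n$ this gives $F'\ge n(y^{n-1}-u^{n-1})\ge n/2$. By (8), $F[a^*]-F[n]\le w\le v_n$. So $c$ increases by at most $2v_n/n$ over the stretch, and $v\ge v_n/2$ on it. By (11), (12) and $\delta\le\beta$,
$$va'\le\frac1x+\frac{axz^{a-1}}{y^2}\le3$$
for large $n$. Hence $a^*-n\le12/n$.

The one-sided strategy is therefore optimal for all $a^*\in(n,n+1)$ outside a set of measure $O(1/n)$. The corresponding budgets have positive measure.

**Part 3.** If the optimum is not the equalizing strategy, we may take its constant $\rho$ in $(1,a^*]$. By (8) and Proposition 3,
$$1-D[\rho]\ge\tfrac12(1-F[\rho])\ge\tfrac12(1-F[a^*])\ge\tfrac12(1-D[a^*]).$$
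The wrong-cascade probability is $(1-D)/2$, so this proves the bound.

For sharpness, use (17) at a point $P$ with $a=2$. For small $\eta$, equalizing is infeasible and $P$ is feasible. As $\eta\to0$, the value of the one-sided strategy tends to $F(P)$ by Lemma 2. So the worst-case ratio is at least
$$\frac{1-F(P)}{1-D(P)}=\frac{1-M-w}{1-M-2w}\cdot\frac{1-2w}{1-w}.$$
Here $1-M=2v-v^2+u^2$ and $w=xu^2=vy^2$. As $z\to0$ in (12), we have $w\to0$ and $(1-M)/w\to3$. The ratio therefore tends to $2$. ∎
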